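\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\QAIC}{\mathbf{QAIC}}
\newcommand{\JAIC}{\mathbf{JAIC}}
\newcommand{\IC}{\mathbf{IC}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
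\newcommand{\fM}{\mathfrak{M}}
\allowdisplaybreaks

\title[Exact Kullback--Leibler risk of SEM with jumps]{Unbiased estimation of the exact Kullback--Leibler risk of SEM for jump-diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The quasi-AIC of structural equation modeling (SEM) for jump-diffusion processes discards the jumps. We ask for a criterion that estimates Akaike's original target, the exact Kullback--Leibler risk of the fitted model, from high-frequency data on a fixed time interval. We show that this risk is governed by the mean of a random information matrix, and that the quasi-AIC misses it by an amount that depends on the model. The mean information cannot be estimated consistently. Nevertheless, when the jump sizes do not depend on the state, an explicit criterion built from the leverages of the observed jumps is asymptotically unbiased, also under local misspecification, and it has the smallest asymptotic variance among such criteria. When the jump sizes may depend on the state, we prove that no criterion of bounded variance is asymptotically unbiased for the same risk differences.
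\end{abstract}
\maketitle

\section{Introduction}
We study the predictive risk of a fitted structural equation model (SEM) for jump-diffusion processes, and ask whether it can be estimated without bias from one path. We begin with the model. A $p$-dimensional observable process $X=(X_1^\top,X_2^\top)^\top$ is tied to latent processes by
\[
X_{1,t}={\bf\Lambda}_1\xi_t+\delta_t,\qquad X_{2,t}={\bf\Lambda}_2\eta_t+\varepsilon_t,\qquad \eta_t={\bf B}\eta_t+{\bf\Gamma}\xi_t+\zeta_t .
\]
With ${\bf\Psi}=\Id-{\bf B}$ and $Y=(\xi^\top,\delta^\top,\varepsilon^\top,\zeta^\top)^\top$, these equations become
\begin{equation}\label{X}
X_t=A(\theta)Y_t,\qquad A(\theta)=\begin{pmatrix}{\bf\Lambda}_1&\Id&0&0\\ {\bf\Lambda}_2{\bf\Psi}^{-1}{\bf\Gamma}&0&\Id&{\bf\Lambda}_2{\bf\Psi}^{-1}\end{pmatrix}.
\end{equation}
Only the form $X=A(\theta)Y$ is used below. The parameter $\theta$ collects the unknown loadings and volatilities, and ranges over the closure of a bounded open set $\Theta\subset\R^q$.

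The $d$-dimensional process $Y$ is divided into $B$ blocks of dimensions $d_1,\dots,d_B$, which we call sources, and $A=(A_1,\dots,A_B)$ is divided accordingly. The sources may be the four vectors $\xi,\delta,\varepsilon,\zeta$, or their scalar coordinates. For $t\in[0,T]$,
\begin{equation}\label{Y}
Y_t=y_0+\int_0^ta(Y_s)\,ds+S(\theta)W_t+\sum_{\tau_k\le t}\iota_{b_k}z_k,
\end{equation}
where $y_0$ is non-random, $W$ is a $d$-dimensional standard Wiener process and $\iota_b:\R^{d_b}\to\R^d$ is the embedding of block $b$. Source $b$ jumps at the times of a Poisson process of rate $\lambda_b>0$. These Poisson processes and $W$ are independent. The $k$-th jump has time $\tau_k$ and source $b_k$, and its size $z_k$ is drawn from the density $F_{b_k}(\cdot\,|Y_{\tau_k-})$. We call $(\lambda_b,F_b)_{b\le B}$ the jump mechanism. The drift and the jump mechanism are unknown.

The data are the increments $\X_n=(\Delta_i^nX)_{i=1}^n$, where $\Delta_i^nX=X_{ih_n}-X_{(i-1)h_n}$ and $T=nh_n$ is fixed. Model $m\in\{1,\dots,M\}$ is the non-empty intersection $\Theta_m$ of $\bar\Theta$ with an affine space of dimension $q_m$, and $\Theta_M=\bar\Theta$ is the full model. Thus a candidate is obtained by deleting paths or by equating coefficients. As in Kusano and Uchida \cite{KU-AIC}, all candidates share the drift and the jump mechanism of the true model. Let $\cL^n_\theta$ be the law of $\X_n$. The risk of an estimator $\check\theta_n$ in the sense of Akaike \cite{Akaike} is
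\begin{equation}\label{risk}
2\E_\theta\bigl[\KL_n(\theta,\check\theta_n)\bigr],\qquad \KL_n(\theta,\theta')=\int\log\frac{d\cL^n_\theta}{d\cL^n_{\theta'}}\,d\cL^n_\theta .
\end{equation}

Akaike-type criteria for high-frequency data were derived by Uchida \cite{Uchida} for ergodic diffusions and by Eguchi and Masuda \cite{EM} for ergodic L\'evy driven equations. Uehara \cite{Uehara} evaluated the exact expected log-likelihood of an ergodic, fully observed jump-diffusion through estimates of its transition density, and found the classical penalty. On a fixed time interval, Uchida and Yoshida \cite{UY} gave a criterion for volatility prediction, and Eguchi and Masuda \cite{EM2} gave Schwarz-type criteria that are robust to jumps. For SEM with jumps, Kusano and Uchida introduced a threshold quasi-likelihood \cite{KU-jump}, a quasi-AIC (QAIC) \cite{KU-AIC} and a quasi-BIC \cite{KU-BIC}.

QAIC is asymptotically unbiased for an expected threshold quasi-likelihood, from which the jumps have been removed. However, an SEM also predicts the directions of the jumps: a jump of source $b$ lies in the range of $A_b(\theta)$. This direction is observed with an error of order $n^{-1/2}$, so that a single jump carries information of the same order as all the continuous increments together. It is therefore natural to ask what the risk \eqref{risk} is, and whether any criterion estimates it without bias. We have not found this question in the literature. Our answer has four parts.
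\begin{enumerate}
\item The divergence $\KL_n$ is locally quadratic, and its matrix is the mean $\bar\bJ$ of a random information matrix (Theorem \ref{thm:KL}). The process $X$ need not be Markov, and the jump densities need not be smooth.
\item As an estimator of \eqref{risk}, QAIC has a model-dependent bias (Proposition \ref{prop:risk}). For the model with $26$ parameters simulated in \cite{KU-AIC}, the limiting risk exceeds $88$.
\item The matrix $\bar\bJ$ cannot be estimated consistently. Yet, for state-independent jumps, an explicit criterion is asymptotically unbiased for the risk of the estimator that uses the jumps, and it has minimum variance (Theorems \ref{thm:unbiased} and \ref{thm:optimal}).
\item If the jumps may depend on the state, no criterion of bounded variance is asymptotically unbiased for that risk (Theorem \ref{thm:impossible}).
\end{enumerate}

Several ingredients come from other work. That jumps sharpen the estimation of a regression coefficient was shown by Li, Todorov and Tauchen \cite{LTT}, and Zhang et al.\ \cite{ZLTT} obtained the efficiency bound for a coefficient common to the continuous part and the jumps. Our estimator follows their idea. Our subject is the estimation of its risk. In the limit this is a regression problem with random design, for which the closest work is Rosset and Tibshirani \cite{RT}. They analysed the excess bias and variance caused by a random design, and used the deletion formula behind Allen's PRESS \cite{Allen}. Local misspecification inside a full model is the framework of Claeskens and Hjort \cite{CH}. The minimum variance of a corrected AIC in Gaussian linear regression was shown by Davies, Neath and Cavanaugh \cite{DNC}, and our proof of optimality is likewise a Lehmann--Scheff\'e argument.

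Section \ref{sec:notation} contains the notation and the assumptions, and Section \ref{sec:main} the results. Two examples are worked out in Section \ref{sec:examples}. The proofs are in Section \ref{sec:proofs}, except for one routine lemma which is proved in the Appendix.

\section{Notation and Assumptions}\label{sec:notation}
We write $|\cdot|$ for the Euclidean norm of a vector or a matrix, $\Id$ for an identity matrix, and $A^+$ for the Moore--Penrose inverse. Symmetric matrices are ordered by positive semi-definiteness. The positive constants $c$ and $C$ may change from line to line. Throughout, $n\ge2$, and $V_n=O_M(c_n)$ means that $V_n/c_n$ is bounded in $L^r$ for every $r\ge1$. Set
\[
\sigma(\theta)=A(\theta)S(\theta),\qquad\Sigma(\theta)=\sigma(\theta)\sigma(\theta)^\top,\qquad
\bI(\theta)_{jl}=\tfrac12\tr\bigl(\Sigma^{-1}(\partial_j\Sigma)\Sigma^{-1}(\partial_l\Sigma)\bigr)(\theta).
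\]
Let $V_b(\theta)$ be the range of $A_b(\theta)$, and put
\[
\Pi_b(\theta)=(\Id-\tilde A_b\tilde A_b^+)\Sigma(\theta)^{-1/2},\qquad\tilde A_b=\Sigma(\theta)^{-1/2}A_b(\theta).
\]
Thus $|\Pi_b(\theta)x|$ is the Mahalanobis distance from $x$ to $V_b(\theta)$. We add an index $b=0$ with $V_0=\R^p$, $d_0=p$ and $\Pi_0=0$. The number of jumps in $[0,T]$ is $N$. The pair $x_k=(b_k,z_k)$ is the mark of the $k$-th jump, and $\mu=\{x_1,\dots,x_N\}$ is regarded as a finite point measure, with the topology of weak convergence.

We use the following conditions.
\begin{enumerate}
\item[\bf{[A1]}] The drift $a$ is Lipschitz continuous.
\item[\bf{[A2]}] Each $F_b(z|y)$ is Borel in $z$ and continuous in $y$. For all $y,y',z$,
\[
F_b(z|y)\le e^{C(1+|z|^2)}F_b(z|y'),\qquad F_b(z|y)\le\bar F_b(z),
\]
where $\int|z|^r\bar F_b(z)\,dz<\infty$ for all $r\ge0$ and $\int\bar F_b^{\,1+\epsilon}<\infty$ for some $\epsilon>0$.
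\item[\bf{[A3]}] $A$ and $S$ are of class $C^2$ in a neighbourhood of $\bar\Theta$. On $\bar\Theta$, the matrix $S$ is invertible, $A$ has rank $p$, and $A_b$ has rank $d_b<p$ for $b=1,\dots,B$.
\end{enumerate}

\begin{remark}
Condition {\bf[A2]} covers every state-independent bounded density with finite moments. It also covers Gaussian jumps multiplied by a continuous function of the state that is bounded away from $0$ and $\infty$. Like the quasi-likelihood of \cite{KU-AIC}, we use increments only. Including the non-random value $X_0=A(\theta)y_0$ would in general make $\KL_n$ infinite.
\end{remark}

\section{Main results}\label{sec:main}
Fix $D>0$ and $\rho\in(1/4,1/2)$, and let $\cJ_n=\{i:|\Delta_i^nX|>Dh_n^\rho\}$. The threshold quasi-log-likelihood and the criterion of \cite{KU-AIC} are
\begin{align*}
\bH_n(\theta)&=-\frac12\sum_{i\notin\cJ_n}\Bigl\{h_n^{-1}|\Sigma(\theta)^{-1/2}\Delta_i^nX|^2+\log\det\Sigma(\theta)\Bigr\},\\
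\QAIC_n(m)&=-2\bH_n(\tilde\theta_{m,n})+2q_m,
\end{align*}
where $\tilde\theta_{m,n}$ maximizes $\bH_n$ over $\Theta_m$. To keep the jumps, we set
\begin{equation}\label{HJ}
\bH^J_n(\theta)=\bH_n(\theta)-\frac12\sum_{i\in\cJ_n}\min_{0\le b\le B}\Bigl\{h_n^{-1}|\Pi_b(\theta)\Delta_i^nX|^2+d_b\log n\Bigr\}.
\end{equation}
The added term profiles out the source and the size of each jump. The cost $d_b\log n$ decides between nested subspaces, and $b=0$ absorbs increments that fit no source. Let $\hat\theta_{m,n}$ maximize $\bH_n^J$ over $\Theta_m$, and write $\hat\theta_n=\hat\theta_{M,n}$. All maximizers are chosen measurably.

Fix $\theta_0\in\Theta$ and write $\Sigma_0=\Sigma(\theta_0)$ and $\bI=\bI(\theta_0)$. We assume that the full model is identified.
\begin{enumerate}
\item[\bf{[B1]}] $\bI$ is positive definite, $\Sigma(\theta)\ne\Sigma_0$ for $\theta\in\bar\Theta\setminus\{\theta_0\}$, and the spaces $V_1(\theta_0),\dots,V_B(\theta_0)$ are distinct.
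\end{enumerate}
One of these spaces may contain another, as happens for $\varepsilon$ and $\zeta$ in \eqref{X}. The true parameter is $\theta_n$, where
\[
\sqrt n(\theta_n-\theta_0)\longrightarrow w\in\R^q .
\]
Let $\fM=\{m:\theta_0\in\Theta_m\}$. The models in $\fM$ are correct if $\theta_n=\theta_0$, and at worst locally misspecified otherwise.

For a mark $x=(b,z)$, define the $p\times q$ matrix
\[
G(x;\theta)=T^{-1/2}\,\Pi_b(\theta)\frac{\partial\{A_b(\theta)z\}}{\partial\theta^\top}.
\]
Put $G(x)=G(x;\theta_0)$, $G_k=G(x_k)$, $\bK(x)=G(x)^\top G(x)$ and
\[
\bJ=\bI+\sum_{k=1}^N\bK(x_k),\qquad\bar\bJ=\E_{\theta_0}[\bJ],\qquad\bar\bK=\bar\bJ-\bI .
\]

\begin{theorem}\label{thm:KL}
Suppose that {\bf[A1]}--{\bf[A3]} and {\bf[B1]} hold. Then
\[
\KL_n(\theta,\theta')\le C\bigl(1+n|\theta-\theta'|^2\bigr)
\]
for all $n$ and $\theta,\theta'\in\bar\Theta$. If $\sqrt n(\theta'_n-\theta_n)\to u$, then $2\KL_n(\theta_n,\theta_n')\to u^\top\bar\bJ u$.
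\end{theorem}

Let the columns of the $q\times q_m$ matrix $R_m$ span the directions of the affine space of Model $m$. For a positive definite $q\times q$ matrix $J$, set
\[
P_m(J)=R_m(R_m^\top JR_m)^{-1}R_m^\top,\quad\beta_m(J)=w-P_m(J)Jw,\quad\cE_m(J)=P_m(J)+\beta_m(J)\beta_m(J)^\top,
\]
with $P_m(J)=0$ if $q_m=0$. Note that $P_M(J)=J^{-1}$.

\begin{proposition}\label{prop:risk}
Suppose that {\bf[A1]}--{\bf[A3]} and {\bf[B1]} hold, and let $m\in\fM$. Then, as $n\to\infty$,
\begin{align*}
2\E_{\theta_n}\bigl[\KL_n(\theta_n,\hat\theta_{m,n})\bigr]&\longrightarrow r_m(w):=\tr\bigl(\bar\bJ\,\E_{\theta_0}[\cE_m(\bJ)]\bigr),\\
2\E_{\theta_n}\bigl[\KL_n(\theta_n,\tilde\theta_{m,n})\bigr]&\longrightarrow\tilde r_m(w):=\tr\bigl(\bar\bJ\,\cE_m(\bI)\bigr),\\
\E_{\theta_n}\bigl[\QAIC_n(m)+2\bH_n(\theta_n)\bigr]&\longrightarrow\tilde r_m(w)-\tr\bigl(\bar\bK\,\cE_m(\bI)\bigr).
\end{align*}
Moreover, $q_m\le r_m(0)\le\tilde r_m(0)$, and both inequalities are strict unless $R_m^\top\bar\bK R_m=0$.
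\end{proposition}

The term $2\bH_n(\theta_n)$ is common to all candidates, whereas the bias $\tr(\bar\bK\cE_m(\bI))$ is not. Let $m,m'\in\fM$ with $\Theta_m\subset\Theta_{m'}$, and let $w=0$. Then $P_{m'}(\bI)\ge P_m(\bI)$. Since $G(b,z)$ is linear in $z$ and the jump sizes have densities, the two biases differ if and only if
\begin{equation}\label{C}
G(x)\{P_{m'}(\bI)-P_m(\bI)\}\ne0\quad\text{for some mark }x .
\end{equation}
Condition \eqref{C} says that the jumps are informative in the added directions. There is no conflict with Theorem 2 of \cite{KU-AIC}, whose target is different.

We turn to the estimation of $r_m(w)$ under the following condition.
\begin{enumerate}
\item[\bf{[B2]}] The densities $F_b(z|y)$ do not depend on $y$.
\end{enumerate}
Plugging in a consistent estimator of $\bar\bJ$ is impossible when $\bar\bK\ne0$. Indeed, doubling all the rates $\lambda_b$ doubles $\bar\bK$, but replaces the law of the whole path by an equivalent one.

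For $i\in\cJ_n$, let $\hat b_i$ be the smallest minimizer in \eqref{HJ} at $\theta=\hat\theta_n$. Put $\hat G_i=0$ if $\hat b_i=0$, and otherwise
\[
\hat G_i=G\bigl(\hat b_i,\,A_{\hat b_i}(\hat\theta_n)^+\Delta_i^nX;\,\hat\theta_n\bigr).
\]
Define
\begin{gather*}
\hat\bI_n=\bI(\hat\theta_n)+n^{-1}\Id,\qquad\hat\bJ_n=\hat\bI_n+\sum_{i\in\cJ_n}\hat G_i^\top\hat G_i,\\
\hat L_{m,i}=\hat G_iP_m(\hat\bJ_n)\hat G_i^\top,\qquad\hat\Omega_m=\hat\bI_n+\sum_{i\in\cJ_n}\hat G_i^\top(\Id-\hat L_{m,i})^{-2}\hat G_i .
\end{gather*}
The matrix $\hat L_{m,i}$ is the leverage of the jump $i$ in Model $m$. Its eigenvalues lie in $[0,1)$ by Lemma \ref{lem:delete} below. Our criterion is
\begin{equation}\label{JAIC}
\begin{split}
\JAIC_n(m)&=n(\hat\theta_n-\hat\theta_{m,n})^\top\hat\Omega_m(\hat\theta_n-\hat\theta_{m,n})-\tr\bigl\{\hat\Omega_m\bigl(\hat\bJ_n^{-1}-P_m(\hat\bJ_n)\bigr)\bigr\}\\
&\quad+q_m+\sum_{i\in\cJ_n}\tr\bigl\{\hat L_{m,i}^2(\Id-\hat L_{m,i})^{-1}\bigr\}.
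\end{split}
\end{equation}
It requires no knowledge of the drift or of the jump mechanism. If no jump is detected, it is a Wald statistic plus $2q_m-q$, which is the Wald form of AIC.

\begin{theorem}\label{thm:unbiased}
Suppose that {\bf[A1]}--{\bf[A3]}, {\bf[B1]} and {\bf[B2]} hold, and let $m\in\fM$. Then $\JAIC_n(m)=O_M(1)$ and, for every $w\in\R^q$,
\[
\E_{\theta_n}\bigl[\JAIC_n(m)\bigr]=2\E_{\theta_n}\bigl[\KL_n(\theta_n,\hat\theta_{m,n})\bigr]+o(1).
\]
\end{theorem}

The next theorem shows that \eqref{JAIC} is, up to $L^2$-negligible terms, the only unbiased criterion of minimum variance. It applies to single risks and to differences of risks. The competitor is allowed to know $a$, $y_0$ and $\theta_0$.

\begin{theorem}\label{thm:optimal}
Suppose that {\bf[A1]}, {\bf[A3]} and {\bf[B1]} hold, and take $\theta_n=\theta_0+w/\sqrt n$. For real numbers $c_m$, let $U_n=\sum_{m\in\fM}c_m\JAIC_n(m)$. Let $\IC_n$ be functions of $\X_n$ such that
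\[
\limsup_{n\to\infty}\E_{\theta_n}[\IC_n^2]<\infty,\qquad\E_{\theta_n}[\IC_n]\longrightarrow\sum_{m\in\fM}c_mr_m(w)
\]
for every $w\in\R^q$ and every jump mechanism satisfying {\bf[A2]} and {\bf[B2]}. Then, for each such $w$ and mechanism,
\[
\Var_{\theta_n}(\IC_n)=\Var_{\theta_n}(U_n)+\E_{\theta_n}\bigl[(\IC_n-U_n)^2\bigr]+o(1).
\]
\end{theorem}

Condition {\bf[B2]} cannot be removed by changing the criterion. This remains so if the drift vanishes, if both models are correct, and if only the difference of the two risks is wanted.

\begin{theorem}\label{thm:impossible}
Suppose that $a=0$ and that {\bf[A3]} and {\bf[B1]} hold. Let $m,m'\in\fM$ satisfy $\Theta_m\subset\Theta_{m'}$ and \eqref{C}. Then there are no functions $\IC_n$ of $\X_n$ such that
\[
\limsup_{n\to\infty}\E_{\theta_0}[\IC_n^2]<\infty,\qquad\E_{\theta_0}[\IC_n]\longrightarrow r_{m'}(0)-r_m(0)
\]
for every jump mechanism satisfying {\bf[A2]}.
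\end{theorem}

\begin{remark}\label{rem:repair}
The obstruction comes from using the jumps in the estimator. The risk $\tilde r_m(w)$ of the threshold estimator has an asymptotically unbiased estimator without {\bf[B2]}, namely
\[
n(\tilde\theta_{M,n}-\tilde\theta_{m,n})^\top\hat\bJ_n(\tilde\theta_{M,n}-\tilde\theta_{m,n})+\tr\bigl\{\hat\bJ_n\bigl(2P_m(\hat\bI_n)-\hat\bI_n^{-1}\bigr)\bigr\}.
\]
This is verified after the proof of Proposition \ref{prop:risk}.
\end{remark}

Finally, let $\hat m_n$ minimize $\JAIC_n(m)$ over $m=1,\dots,M$. QAIC accepts one superfluous parameter with limiting probability $\PP(\chi_1^2>2)\approx0.157$; see Theorem 3 of \cite{KU-BIC}.

\begin{proposition}\label{prop:select}
Suppose that {\bf[A1]}--{\bf[A3]} and {\bf[B1]} hold. Then $\PP_{\theta_n}(\hat m_n\notin\fM)\to0$. If $m\in\fM$ and $q_m=q-1$, then
\[
\lim_{n\to\infty}\PP_{\theta_0}\bigl(\JAIC_n(M)<\JAIC_n(m)\bigr)\le\PP(\chi_1^2>2),
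\]
and the inequality is strict if \eqref{C} holds with $m'=M$.
\end{proposition}

\section{Examples}\label{sec:examples}
Both examples are treated analytically. We report no simulations.

\subsection{One path coefficient}
Let $T=1$, $X^{(1)}=\xi$ and $X^{(2)}=\theta\xi+\zeta$, where $\xi$ and $\zeta$ are scalar sources with unit volatilities and state-independent jumps. Let $\xi$ have $N(0,v)$ jumps at rate $\lambda$. Model 1 is $\theta=0$, Model 2 is the full model, and $\theta_0=0$. Here $\bI=1$ and $\bJ=1+\sum z_k^2$, the sum being over the jumps of $\xi$. Hence $r_1(w)=(1+\lambda v)w^2$ and $\tilde r_2=1+\lambda v$. From $\bJ^{-1}=\int_0^\infty e^{-t\bJ}dt$ we get
\[
r_2=(1+\lambda v)\int_0^\infty\exp\bigl\{-t-\lambda+\lambda(1+2vt)^{-1/2}\bigr\}\,dt\ \ge\ (1+\lambda v)e^{-\lambda}.
\]
So the risk of estimating one parameter, which is $1$ in the classical theory, can be arbitrarily large. With $\hat l_i=|\hat G_i|^2/\hat\bJ_n$, JAIC keeps the path when
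\[
n\hat\bJ_n\hat\theta_n^2>2+\sum_{i\in\cJ_n}\frac{\hat l_i^{\,2}}{1-\hat l_i}.
\]
The penalty is large when most of the evidence comes from one jump.

\subsection{The model simulated by Kusano and Uchida}
Section 4 of \cite{KU-AIC} has $p=12$ and fifteen scalar Ornstein--Uhlenbeck sources with Gaussian jumps. Take its Model 2, with $q=27$, as the full model, and let $\bar\Theta$ lie inside its parameter space. Its Model 1 is the hyperplane $\theta^{(7)}=0$, which removes a cross-loading and contains the true value $\theta_0$. The identifiability and rank conditions are given in \cite[Section 4.3]{KU-AIC}, and the fifteen lines $V_b(\theta_0)$ are distinct. Thus {\bf[A1]}--{\bf[A3]}, {\bf[B1]} and {\bf[B2]} hold. Its Model 3 has a different number of factors and is outside our framework.

Let $\alpha$ be the column of $A(\theta_0)$ that belongs to $\xi$, and let $\|x\|^2=x^\top\Sigma_0^{-1}x$. The source $\xi$ has volatility $v=0.64$, jump rate $4$ and jump variance $2$. The five free entries of ${\bf\Lambda}_1$ and ${\bf\Gamma}$ move only this column. They move it in a five-dimensional space of directions $\dot\alpha$ that does not contain $\alpha$. Let $\dot\alpha_\perp$ be the component of $\dot\alpha$ that is $\|\cdot\|$-orthogonal to $\alpha$. We vary $v$ at the same time, so that $\Sigma$ has derivative $v(\dot\alpha_\perp\alpha^\top+\alpha\dot\alpha_\perp^\top)$. On the resulting five-dimensional space of directions $u$ we have, for $u\ne0$,
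\[
u^\top\bI u=v^2\|\alpha\|^2\|\dot\alpha_\perp\|^2<0.64\,\|\dot\alpha_\perp\|^2,\qquad u^\top\bar\bK u=8\,\|\dot\alpha_\perp\|^2,
\]
because $\Sigma_0-v\alpha\alpha^\top$ is positive definite. Therefore
\[
\tilde r_1(0)=26+\tr\bigl(\bar\bK P_1(\bI)\bigr)>26+5\cdot\frac{8}{0.64}=88.5,
\]
while QAIC assigns the value $26$.

Next, $P_2(\bI)-P_1(\bI)=\nu\nu^\top$, where $\nu$ is proportional to the seventh column of $\bI^{-1}$, so that $\nu^{(7)}\ne0$. The column of $A(\theta)$ that belongs to $\zeta^{(1)}$ has tenth entry $\theta^{(7)}$, which vanishes at $\theta_0$. Its derivative along $\nu$ is therefore not parallel to it, and \eqref{C} holds. Hence the bias of QAIC does not cancel between Models 1 and 2. In the limit, JAIC selects the overfitted Model 2 strictly less often than QAIC.

\section{Proofs}\label{sec:proofs}
Throughout this section {\bf[A1]}--{\bf[A3]} and {\bf[B1]} are in force, and we write $h=h_n$ and $\sigma_0=\sigma(\theta_0)$.

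We realize all the models on one Polish space $\mathcal W$. Its points are $\omega=(W^*,(\tau_k,b_k,z_k)_{k\le N})$, where $W^*$ is a continuous $\R^d$-valued path starting at $0$. Put $F_b=F_b(\cdot\,|y_0)$. Under the reference law $\QQ$, $W^*$ is a standard Wiener process, and the jumps form an independent Poisson process with intensity $\lambda_bF_b(z)\,dz\,dt$. Set
\begin{gather*}
Y_t^\theta=y_0+S(\theta)W^*_t+\sum_{\tau_k\le t}\iota_{b_k}z_k,\qquad\tilde a^\theta_t=S(\theta)^{-1}a(Y^\theta_t),\\
\Phi_\theta=\int_0^T(\tilde a_t^\theta)^\top dW^*_t-\frac12\int_0^T|\tilde a_t^\theta|^2dt+\sum_{k=1}^N\log\frac{F_{b_k}(z_k|Y^\theta_{\tau_k-})}{F_{b_k}(z_k)} .
\end{gather*}
Apply Girsanov's theorem between successive jumps, conditionally on $(\tau_k,b_k)_k$. This is legitimate because $a$ has linear growth \cite[Corollary 3.5.16]{KS}. It shows that $\PP_\theta=e^{\Phi_\theta}\QQ$ is a probability under which $Y^\theta$ follows \eqref{Y} with $W=W^*-\int\tilde a^\theta dt$.

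Let $e_i=h^{-1/2}\Delta_i^nW^*$, and let $i_k$ be the index of the sampling interval that contains $\tau_k$. Under $\PP_\theta$, statistics are evaluated at the data $\X_n^\theta$ given by
\begin{equation}\label{incr}
\Delta_i^nX=h^{1/2}\sigma(\theta)e_i+\sum_{k:\,i_k=i}A_{b_k}(\theta)z_k .
\end{equation}
Define $Z=1+N+\sum_k|z_k|$ and $\Xi_n=n^{-1/2}\sum_i(e_ie_i^\top-\Id)$, and introduce the scores
\[
s_n^c=\Bigl(\tfrac12\tr\bigl(\Sigma_0^{-1}\partial_j\Sigma(\theta_0)\Sigma_0^{-1}\sigma_0\Xi_n\sigma_0^\top\bigr)\Bigr)_{j\le q},\qquad s_n=s_n^c+\sum_{k=1}^NG_k^\top\Sigma_0^{-1/2}\sigma_0e_{i_k}.
\]
Note that $G_k^\top\Sigma_0^{-1/2}=G_k^\top\Pi_{b_k}(\theta_0)$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Under $\QQ$, and under $\PP_\theta$ uniformly in $\theta\in\bar\Theta$, the variables $Z$, $\Phi_\theta$, $\Xi_n$ and $\sum_k|e_{i_k}|$ are $O_M(1)$, and $\max_i|e_i|=O_M(\log n)$.
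\item[(ii)] The map $\theta\mapsto\Phi_\theta$ is continuous in $\QQ$-probability, and $\theta\mapsto\PP_\theta$ is continuous in total variation.
\item[(iii)] There are $c_0,C_0>0$ such that $\E_\QQ[\exp(c_0|\Phi_\theta|-C_0Z^2)]\le1$ for all $\theta\in\bar\Theta$.
\item[(iv)] Under $\PP_{\theta_n}$, $(s_n^c,s_n,\mu)$ converges in law to $(s^c,s,\mu)$. In the limit $\mu$ has its $\PP_{\theta_0}$-law and, given $\mu$, $s^c\sim N_q(0,\bI)$ and $s\sim N_q(0,\bJ)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{lemma}\label{lem:est}
Let $m\in\fM$. Under $\PP_{\theta_n}$, the variables $\tilde u_{m,n}=\sqrt n(\tilde\theta_{m,n}-\theta_0)$ and $\hat u_{m,n}=\sqrt n(\hat\theta_{m,n}-\theta_0)$ are $O_M(1)$, and
\[
\tilde u_{m,n}=P_m(\bI)(\bI w+s_n^c)+o_p(1),\qquad\hat u_{m,n}=P_m(\bJ)(\bJ w+s_n)+o_p(1).
\]
Moreover, $\#\cJ_n$, $\hat\bI_n^{-1}$ and $\sum_{i\in\cJ_n}|\hat G_i|$ are $O_M(1)$. With probability tending to one, $\cJ_n$ consists of the $N$ distinct indices $i_k$. Finally, $\hat\bI_n=\bI+o_p(1)$ and $\max_k|\hat G_{i_k}-G_k|=o_p(1)$.
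\end{lemma}
\begin{proof}
\emph{Step 1: the threshold part.} By Lemma \ref{lem:basic}(i), the probability that some interval without a jump belongs to $\cJ_n$ is $O(n^{-r})$ for every $r$. Hence $\#\cJ_n=O_M(1)$. Let $\hat\Sigma_n=T^{-1}\sum_{i\notin\cJ_n}\Delta_i^nX(\Delta_i^nX)^\top$. By \eqref{incr},
\[
\bigl|\sqrt n\bigl(\hat\Sigma_n-\Sigma(\theta_n)\bigr)-\sigma(\theta_n)\Xi_n\sigma(\theta_n)^\top\bigr|\le Cn^{-1/2}(N+\#\cJ_n)\bigl(\max_i|e_i|^2+h^{2\rho-1}\bigr),
\]
which is $O_M(n^{1/2-2\rho})$ and tends to zero. In particular $\Upsilon_n=\sqrt n|\hat\Sigma_n-\Sigma_0|+\#\cJ_n=O_M(1)$. For $\theta=\theta_0+u/\sqrt n\in\bar\Theta$ and $\Sigma=\Sigma(\theta)$,
\begin{align*}
f_n(u):=-2\{\bH_n(\theta)-\bH_n(\theta_0)\}&=n\bigl\{\tr(\Sigma^{-1}\Sigma_0)-p-\log\det(\Sigma^{-1}\Sigma_0)\bigr\}\\
&\quad+n\tr\bigl\{(\Sigma^{-1}-\Sigma_0^{-1})(\hat\Sigma_n-\Sigma_0)\bigr\}-\#\cJ_n\log\det(\Sigma\Sigma_0^{-1}).
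\end{align*}
By {\bf[B1]}, the first expression in braces on the right is positive off $\theta_0$ and has Hessian $2\bI$ at $\theta_0$. Since $\bar\Theta$ is compact,
\begin{equation}\label{fbound}
c|u|^2-C|u|\Upsilon_n\le f_n(u)\le C|u|^2+C|u|\Upsilon_n .
\end{equation}
Also, uniformly for $u$ in compact sets,
\begin{equation}\label{fexp}
f_n(u)=u^\top\bI u-2u^\top(\bI w+s_n^c)+o_p(1).
\end{equation}
As $f_n(\tilde u_{m,n})\le0$, these two facts give the claims on $\tilde u_{m,n}$.

\emph{Step 2: a good event.} Each minimum in \eqref{HJ} lies in $[0,p\log n]$. So \eqref{fbound} yields $|\hat u_{m,n}|^2\le C(\Upsilon_n^2+\Upsilon_n\log n)$, that is, $\hat u_{m,n}=O_M(\sqrt{\log n})$. Fix $0<\kappa<\min(1/8,1/2-\rho)$. Let $\mathcal G_n$ be the event on which
\begin{itemize}
\item the indices $i_k$ are distinct and $Z+\max_i|e_i|+|\hat u_{m,n}|\le n^\kappa$;
\item for all $k$, $|z_k|\ge n^{-1/8}$, and $|\Pi_b(\theta_0)A_{b_k}(\theta_0)z_k|\ge n^{-1/8}$ whenever $V_b(\theta_0)\not\supset V_{b_k}(\theta_0)$.
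\end{itemize}
The first condition fails with probability $O(n^{-1})$. If the second fails, some $z_k$ lies in one of finitely many slabs of width $Cn^{-1/8}$. The part of such a slab inside the ball of radius $n^{1/(16d)}$ has Lebesgue measure $O(n^{-1/16})$. By H\"older's inequality inside this ball and the moment condition outside it, the integral of $\bar F_{b_k}$ over the slab is $O(n^{-c})$. Thus $\PP_{\theta_n}(\mathcal G_n^c)=O(n^{-c})$, and $\hat u_{m,n}{\bf1}_{\mathcal G_n^c}=O_M(1)$ by the Cauchy--Schwarz inequality.

\emph{Step 3: the jump part.} Work on $\mathcal G_n$ with $n$ large. Then $\cJ_n=\{i_1,\dots,i_N\}$. Let $\theta=\theta_0+u/\sqrt n$ with $|u|\le n^\kappa$. If $V_b(\theta_0)\not\supset V_{b_k}(\theta_0)$, then
\[
|\Pi_b(\theta)\Delta^n_{i_k}X|\ge n^{-1/8}-Cn^{2\kappa-1/2}\ge n^{-1/8}/2,
\]
so $b$ does not attain the minimum in \eqref{HJ}. Every other $b\ne b_k$ has $d_b\ge d_{b_k}+1$, by {\bf[B1]} and {\bf[A3]}. Put
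\[
\varrho_k(u)=h^{-1/2}\Pi_{b_k}(\theta)\Delta_{i_k}^nX=\Pi_{b_k}(\theta)\bigl\{\sigma(\theta_n)e_{i_k}+h^{-1/2}\bigl(A_{b_k}(\theta_n)-A_{b_k}(\theta)\bigr)z_k\bigr\}.
\]
The minimum for $i=i_k$ then lies between $d_{b_k}\log n$ and $d_{b_k}\log n+|\varrho_k(u)|^2$. If $|\varrho_k(u)|^2<\log n$, it is attained at $b_k$ only. Comparing $\hat\theta_{m,n}$ with $\theta_0$ gives
\[
c|\hat u_{m,n}|^2\le C|\hat u_{m,n}|\Upsilon_n+\sum_k|\varrho_k(0)|^2\qquad\text{on }\mathcal G_n .
\]
Since $|\varrho_k(0)|\le C(|e_{i_k}|+|z_k|)$, we conclude that $\hat u_{m,n}=O_M(1)$.

Uniformly for $u$ in compact sets, $\varrho_k(u)=\Pi_{b_k}(\theta_0)\sigma_0e_{i_k}+G_k(w-u)+o_p(1)$. With \eqref{fexp} this gives
\[
-2\{\bH_n^J(\theta)-\bH_n^J(\theta_0)\}=u^\top\bJ u-2u^\top(\bJ w+s_n)+o_p(1).
\]
The expansion of $\hat u_{m,n}$ follows, because $\bJ\ge\bI$ and $\hat u_{m,n}$ is tight.

Now take $m=M$. With probability tending to one, $\hat b_{i_k}=b_k$ for all $k$. Hence $\hat G_{i_k}-G_k$ and $\hat\bI_n-\bI$ tend to zero in probability. Finally, $|\hat G_i|\le C|\Delta_i^nX|$ and $|\hat\bI_n^{-1}|\le C+Cn{\bf1}\{|\hat\theta_n-\theta_0|>c\}$, which give the remaining moment bounds.
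\end{proof}

The next lemma takes the place of transition density estimates. It changes the latent path so that a different parameter produces exactly the same observations, and it computes the cost of the change.

\begin{lemma}\label{lem:transport}
For all $n$ and $\theta,\theta'\in\bar\Theta$, there are a measurable map $\cT:\mathcal W\to\mathcal W$ and a random variable $\ell$ with the following properties.
\begin{enumerate}
\item[(i)] $\X_n^{\theta'}\circ\cT=\X_n^\theta$, and $\E_\theta[(g\circ\cT)e^{-\ell}]\le\E_{\theta'}[g]$ for every measurable $g\ge0$.
\item[(ii)] Under $\PP_\theta$, $\ell=O_M(1+n|\theta-\theta'|^2)$ uniformly in $\theta$ and $\theta'$.
\item[(iii)] If $\theta=\theta_n$ and $\sqrt n(\theta'-\theta_n)\to u$, then under $\PP_{\theta_n}$ we have $\cT\omega\to\omega$ in probability and
\[
\ell=\tfrac12u^\top\bJ u-u^\top s_n+o_p(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
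The matrices $A_b,\sigma,\Sigma$ are evaluated at $\theta$, and a prime on them means evaluation at $\theta'$. The map $\cT$ keeps $N$ and all $(\tau_k,b_k)$.

\emph{Step 1: the jump sizes.} If $|\theta-\theta'|\le\epsilon_0$, let $E_b=(\Sigma'^{-1/2}A_b')^+\Sigma'^{-1/2}A_b$. Otherwise let $E_b=\Id$. Then $|E_b-\Id|\le C|\theta-\theta'|$, and we fix $\epsilon_0$ so small that $\det E_b\ge1/2$. Define
\[
\psi_b(z)=\begin{cases}E_bz&\text{if }F_b(E_bz)\ge F_b(z)/2,\\ z&\text{otherwise,}\end{cases}\qquad z_k'=\psi_{b_k}(z_k).
\]
The image of $F_b$ under $\psi_b$ has a density $F_b^\psi\le F_b+4F_b=5F_b$. So
\[
\ell^z=\sum_k\log\bigl\{1\vee(F^\psi_{b_k}/F_{b_k})(z_k')\bigr\}\in[0,N\log5].
\]
Suppose that $E_b\to\Id$. Then $F_b(E_b\,\cdot)\to F_b$ in $L^1$. The second case in the definition of $\psi_b$ has $F_b$-probability at most $2\int|F_b(E_bz)-F_b(z)|\,dz$, which tends to zero. It follows that $F_b^\psi\to F_b$ in $L^1$, and that $\E_\QQ[\ell^z]\le C\sum_b\int|F_b^\psi-F_b|\to0$.

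\emph{Step 2: the continuous part.} Let
\[
v_i=\sum_{k:\,i_k=i}(A_{b_k}z_k-A'_{b_k}z_k'),\qquad\text{so that}\quad\sum_i|v_i|\le CZ|\theta-\theta'| .
\]
The matrices $\Sigma^{-1/2}\sigma$ and $\Sigma'^{-1/2}\sigma'$ have orthonormal rows. Complete them to orthogonal matrices by blocks $o$ and $o'$ of $d-p$ rows, taking $o'$ as close to $o$ as possible. By the Gram--Schmidt process, $o'-o\to0$ when $\theta,\theta'\to\theta_0$. Put
\[
e_i'=\sigma'^\top\Sigma'^{-1}(\sigma e_i+h^{-1/2}v_i)+o'^\top o\,e_i .
\]
Let $\cT$ add to $W^*$ the continuous function, starting at $0$ and linear on each sampling interval, that turns every $e_i$ into $e_i'$. Since $\sigma'e_i'=\sigma e_i+h^{-1/2}v_i$, \eqref{incr} gives $\X_n^{\theta'}\circ\cT=\X_n^\theta$.

Given the jumps, $e_i\mapsto e_i'$ is affine with absolute Jacobian $(\det\Sigma/\det\Sigma')^{1/2}$. The Brownian bridges on the sampling intervals are unchanged, and under $\QQ$ they are independent of $(e_i)$. Set
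\[
\ell^W=\frac n2\log\frac{\det\Sigma'}{\det\Sigma}+\frac12\sum_i\bigl(|e_i'|^2-|e_i|^2\bigr),\qquad\ell^0=\ell^W+\ell^z .
\]
Changing variables first in $(e_i)$ and then in $(z_k)$, we obtain
\begin{equation}\label{Qineq}
\E_\QQ\bigl[(g\circ\cT)e^{-\ell^0}\bigr]\le\E_\QQ[g]\qquad(g\ge0).
\end{equation}
In particular the image of $\QQ$ under $\cT$ is absolutely continuous, so $\Phi_{\theta'}\circ\cT$ is well defined. Put
\[
\ell=\ell^0+\Phi_\theta-\Phi_{\theta'}\circ\cT .
\]
Applying \eqref{Qineq} to $ge^{\Phi_{\theta'}}$ proves (i).

\emph{Step 3: moments.} We have $|e_i'|^2-|e_i|^2=|\Sigma'^{-1/2}(\sigma e_i+h^{-1/2}v_i)|^2-|\Sigma^{-1/2}\sigma e_i|^2$. Hence
\begin{equation}\label{ellW}
\begin{split}
\ell^W&=\frac n2\bigl\{\tr(\Sigma'^{-1}\Sigma)-p-\log\det(\Sigma'^{-1}\Sigma)\bigr\}+\frac{\sqrt n}2\tr\bigl\{(\Sigma'^{-1}-\Sigma^{-1})\sigma\Xi_n\sigma^\top\bigr\}\\
&\quad+\sum_i\Bigl\{h^{-1/2}v_i^\top\Sigma'^{-1}\sigma e_i+\frac1{2h}v_i^\top\Sigma'^{-1}v_i\Bigr\}.
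\end{split}
\end{equation}
By Lemma \ref{lem:basic}(i), $\ell^0$ and $\Phi_\theta$ are $O_M(1+n|\theta-\theta'|^2)$ under $\PP_\theta$ and under $\QQ$. Next, \eqref{Qineq} and Lemma \ref{lem:basic}(iii) give
\[
\E_\theta\Bigl[\exp\bigl\{c_0|\Phi_{\theta'}\circ\cT|-C_0(Z\circ\cT)^2-\ell^0-\Phi_\theta\bigr\}\Bigr]\le1 .
\]
So the positive part of the exponent is $O_M(1)$. Since $Z\circ\cT\le CZ$, the variable $\Phi_{\theta'}\circ\cT$ is also $O_M(1+n|\theta-\theta'|^2)$ under $\PP_\theta$. This proves (ii).

\emph{Step 4: the local expansion.} By Lemma \ref{lem:basic}(ii), it suffices to prove (iii) under $\QQ$. The linear part $\sigma'^\top\Sigma'^{-1}\sigma+o'^\top o$ of the map $e_i\mapsto e_i'$ does not depend on $i$ and tends to $\Id$. Also $\sum_i|v_i|\to0$ and $z_k'\to z_k$. Thus $\cT\omega\to\omega$.

With probability tending to one, the $i_k$ are distinct and $z_k'=E_{b_k}z_k$ for all $k$. In that case
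\[
h^{-1/2}\Sigma'^{-1/2}v_{i_k}=h^{-1/2}\Pi_{b_k}(\theta')(A_{b_k}-A'_{b_k})z_k\longrightarrow-G_ku .
\]
Hence \eqref{ellW} and Step 1 give $\ell^0=\frac12u^\top\bJ u-u^\top s_n+o_p(1)$.

It remains to show that $\Phi_{\theta'}\circ\cT\to\Phi_{\theta_0}$ in probability, for which we use a standard argument based on Lusin's theorem. By \eqref{Qineq}, $\QQ(\cT\in\mathcal A)\le\QQ(\ell^0>x)+e^x\QQ(\mathcal A)$ for all Borel sets $\mathcal A$ and all $x>0$. Given $\epsilon>0$, choose a continuous $\Phi^\epsilon$ with $\QQ(\Phi^\epsilon\ne\Phi_{\theta_0})<\epsilon$. Then $\Phi^\epsilon\circ\cT\to\Phi^\epsilon$. For $\gamma>0$, take $\mathcal A=\{|\Phi_{\theta'}-\Phi^\epsilon|>\gamma\}$ and use Lemma \ref{lem:basic}(ii). We get
\[
\limsup_n\QQ\bigl(|\Phi_{\theta'}\circ\cT-\Phi_{\theta_0}|>2\gamma\bigr)\le\limsup_n\QQ(\ell^0>x)+(e^x+1)\epsilon .
\]
Let $\epsilon\to0$ and then $x\to\infty$. Since also $\Phi_{\theta_n}\to\Phi_{\theta_0}$, (iii) follows.
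\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:KL}}]
By Lemma \ref{lem:transport}(i), $\cL^n_{\theta'}$ dominates the measure with the positive density $\E_\theta[e^{-\ell}|\X_n]$ with respect to $\cL^n_\theta$. Jensen's inequality then gives
\[
\KL_n(\theta,\theta')\le-\E_\theta\bigl[\log\E_\theta[e^{-\ell}|\X_n]\bigr]\le\E_\theta[\ell].
\]
The first claim follows from Lemma \ref{lem:transport}(ii). In the local case $\ell$ is uniformly integrable. So Lemmas \ref{lem:transport}(iii) and \ref{lem:basic}(iv) give $\limsup_n\KL_n(\theta_n,\theta_n')\le\frac12u^\top\bar\bJ u$.

For the lower bound, consider the statistic $(\sqrt n(\hat\theta_n-\theta_0),\hat\bJ_n)$. By Lemma \ref{lem:est}, it converges in law to $(w+\bJ^{-1}s,\bJ)$ under $\theta_n$ and to $(w+u+\bJ^{-1}s,\bJ)$ under $\theta_n'$. Conditioning on $\bJ$ shows that the divergence between these two limits is $\frac12u^\top\bar\bJ u$. The divergence does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence \cite[Lemma 1.4.3]{DE}. Therefore $\liminf_n\KL_n(\theta_n,\theta_n')\ge\frac12u^\top\bar\bJ u$.
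\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:risk}}]
By Lemma \ref{lem:basic}(ii), $\cL_\theta^n$ is weakly continuous in $\theta$. Hence the functions $u\mapsto2\KL_n(\theta_n,\theta_0+u/\sqrt n)$ are lower semicontinuous, and so measurable. By Theorem \ref{thm:KL}, they are bounded by $C(1+|u|^2)$ and converge to $(u-w)^\top\bar\bJ(u-w)$ uniformly on compact sets.

By Lemma \ref{lem:est}, $\hat u_{m,n}-w$ is $O_M(1)$ and converges in law to $-\beta_m(\bJ)+P_m(\bJ)s$. Since $P_m(J)JP_m(J)=P_m(J)$, the second moment matrix of this limit given $\mu$ is $\cE_m(\bJ)$. This proves the first limit, and the second is proved in the same way.

By \eqref{fbound} and \eqref{fexp}, the variable $-2\{\bH_n(\tilde\theta_{m,n})-\bH_n(\theta_n)\}$ is $O_M(1)$ and equals
\[
(\tilde u_{m,n}-w)^\top\bI(\tilde u_{m,n}-w)-2(\tilde u_{m,n}-w)^\top s_n^c+o_p(1).
\]
Its mean tends to $\tr(\bI\,\cE_m(\bI))-2q_m$, which is the third limit.

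Put $J_m=R_m^\top\bJ R_m$ and $\bar J_m=\E_{\theta_0}[J_m]$. Then $r_m(0)=\tr(\bar J_m\E_{\theta_0}[J_m^{-1}])$, and
\[
r_m(0)-q_m=\E_{\theta_0}\bigl[|J_m^{-1/2}(J_m-\bar J_m)\bar J_m^{-1/2}|^2\bigr].
\]
This vanishes only if $J_m$ is almost surely constant. Since $N=0$ has positive probability, that means $R_m^\top\bar\bK R_m=0$. Finally, $J_m^{-1}\le(R_m^\top\bI R_m)^{-1}$, with almost sure equality in the same case only.
\end{proof}

The statistic in Remark \ref{rem:repair} is $O_M(1)$ by Lemma \ref{lem:est}. Given $\mu$, the limit of $\tilde u_{M,n}-\tilde u_{m,n}$ has mean $\beta_m(\bI)$ and covariance $\bI^{-1}-P_m(\bI)$. So the limit of that statistic has conditional mean $\tr(\bJ\,\cE_m(\bI))$, and hence mean $\tilde r_m(w)$.

The next lemma is a block form of the deletion formula of least squares.

\begin{lemma}\label{lem:delete}
Let $J_-$ be positive definite, let $G$ be a $p\times q$ matrix, and put $J=J_-+G^\top G$ and $L=GP_m(J)G^\top$. Then
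\[
(\Id-L)^{-1}=\Id+GP_m(J_-)G^\top,\qquad G\beta_m(J_-)=(\Id-L)^{-1}G\beta_m(J).
\]
\end{lemma}
\begin{proof}
Write $P=P_m(J)$ and $P_-=P_m(J_-)$. The resolvent identity $P_--P=PG^\top GP_-$ gives $(\Id-L)GP_-=GP$. Multiplying by $G^\top$ on the right yields the first formula. Also $(\Id-L)G\beta_m(J_-)=Gw-GP(G^\top G+J_-)w=G\beta_m(J)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:unbiased}}]
We have $P_m(J)\le J^{-1}$ for every $J$. So Lemma \ref{lem:delete} gives $|(\Id-\hat L_{m,i})^{-1}|\le C(1+|\hat G_i|^2|\hat\bI_n^{-1}|)$. By Lemma \ref{lem:est}, $\JAIC_n(m)$ is $O_M(1)$ and
\begin{equation}\label{Ulimit}
\JAIC_n(m)=U_m(s_n,\mu)+o_p(1).
\end{equation}
Here, with $P=P_m(\bJ)$, $\beta=\beta_m(\bJ)$ and $L_k=G_kPG_k^\top$,
\begin{gather*}
U_m(s,\mu)=\bigl|\Omega_m^{1/2}\{\beta+(\bJ^{-1}-P)s\}\bigr|^2-\tr\{\Omega_m(\bJ^{-1}-P)\}+\pi_m,\\
\Omega_m=\bI+\sum_kG_k^\top(\Id-L_k)^{-2}G_k,\qquad\pi_m=q_m+\sum_k\tr\{L_k^2(\Id-L_k)^{-1}\}.
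\end{gather*}
Since $q_m=\tr(\bJ P)=\tr(\bI P)+\sum_k\tr L_k$, we also have
\begin{equation}\label{pi}
\pi_m=\tr(\bI P)+\sum_k\tr\{(\Id-L_k)^{-1}-\Id\}.
\end{equation}
Given $\mu$, the vector $(\bJ^{-1}-P)s$ is centred with covariance $\bJ^{-1}-P$. Hence, by \eqref{pi} and Lemma \ref{lem:delete},
\[
\E[U_m(s,\mu)\,|\,\mu]=\beta^\top\Omega_m\beta+\pi_m=\tr\{\bI\,\cE_m(\bJ)\}+\sum_{k=1}^N\tr\bigl\{\bK(x_k)\,\cE_m\bigl(\bJ-\bK(x_k)\bigr)\bigr\}.
\]
So far {\bf[B2]} has not been used. Under {\bf[B2]}, $\mu$ is a Poisson process with a finite intensity measure $\mathsf m$. The Mecke equation \cite[Chapter 4]{LP} states that, for $g\ge0$,
\[
\E\Bigl[\sum_kg(x_k,\mu\setminus\{x_k\})\Bigr]=\int\E[g(x,\mu)]\,\mathsf m(dx).
\]
Since $\int\bK\,d\mathsf m=\bar\bK$, the sum over $k$ above has mean $\tr(\bar\bK\,\E_{\theta_0}[\cE_m(\bJ)])$. Thus $\E[U_m(s,\mu)]=r_m(w)$. Proposition \ref{prop:risk} completes the proof.
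\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:optimal}}]
Let $V_n=\IC_n-U_n$. By Theorem \ref{thm:unbiased}, for every $w$ and every mechanism in the statement, $V_n$ is eventually bounded in $L^2$ and its mean tends to zero. Fix one $w$ and one mechanism. It suffices to show that $\E_{\theta_n}[V_nU_n]\to0$. By tightness, we may pass to a subsequence along which $(V_n,s_n,\mu)$ converges in law to some $(V,s,\mu)$.

Fix $u\in\R^q$ and apply Lemma \ref{lem:transport} with $\theta=\theta_n$ and $\theta'=\theta_n+u/\sqrt n$. Then $e^{-\ell}$ converges in law to $\mathcal Z_u=\exp(u^\top s-\frac12u^\top\bJ u)$, which has mean one, while $\E_{\theta_n}[e^{-\ell}]\le1$. Hence $\E_{\theta_n}[e^{-\ell}]\to1$, and $e^{-\ell}$ is uniformly integrable. For $0\le g\le1$, Lemma \ref{lem:transport}(i) applied to $g$ and to $1-g$ gives
\begin{equation}\label{tilt}
0\le\E_{\theta'}[g]-\E_{\theta_n}[(g\circ\cT)e^{-\ell}]\le1-\E_{\theta_n}[e^{-\ell}]\longrightarrow0 .
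\end{equation}

Let $\phi\ge0$ be a bounded continuous function of the mark. Multiplying the intensity $\lambda_bF_b(z)$ by $e^{-\phi(b,z)}$ gives another mechanism satisfying {\bf[A2]} and {\bf[B2]}. It multiplies each $\PP_\theta$ by a constant times $\Gamma_\phi=\exp\{-\sum_k\phi(x_k)\}$. Take $g=\chi(V_n)\Gamma_\phi$ in \eqref{tilt}, with $\chi:\R\to[0,1]$ continuous. We find that, under $\theta'$ and the new mechanism, $V_n$ converges in law to the law of $V$ reweighted by a constant multiple of $\Gamma_\phi\mathcal Z_u$. In that model $V_n$ is bounded in $L^2$ and asymptotically centred. Therefore
\[
\E[|V|\mathcal Z_u]<\infty,\qquad\E[V\mathcal Z_u\Gamma_\phi]=0\qquad\text{for all }u\text{ and }\phi .
\]
The functions $\Gamma_\phi$ are closed under multiplication and generate the $\sigma$-field of $\mu$. By the monotone class theorem, almost surely,
\[
\E[|V|e^{u^\top s}\,|\,\mu]<\infty\quad\text{and}\quad\E[Ve^{u^\top s}\,|\,\mu]=0\qquad\text{for all rational }u .
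\]
By dominated convergence this extends to all $u\in\R^q$. The uniqueness of Laplace transforms then yields $\E[V\,|\,s,\mu]=0$.

By \eqref{Ulimit}, $U_n$ is a continuous function $U(s_n,\mu)$ up to $o_p(1)$. Since $U_n=O_M(1)$, the product $V_nU_n$ is uniformly integrable. Hence $\E_{\theta_n}[V_nU_n]\to\E[V\,U(s,\mu)]=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:impossible}}]
Put $\mathcal D(J)=P_{m'}(J)-P_m(J)$. By Proposition \ref{prop:risk}, the target is
\[
r_{m'}(0)-r_m(0)=\tr\bigl(\E_{\theta_0}[\bJ]\,\E_{\theta_0}[\mathcal D(\bJ)]\bigr).
\]
We perturb the jump law in two distant regions of the state space. The two perturbations interact in this product of expectations. In the expectation of a statistic they can interact only through paths that visit both regions, and such paths are too rare.

\emph{Step 1: a perturbation of the jump sizes.} Choose $x_*=(b_*,z_*)$ as in \eqref{C}. By linearity we may assume that $|z_*|<1$. Write $G=G(x_*)$. By Lemma \ref{lem:delete} with $J_-=\bI$,
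\[
\tr\bigl\{\bK(x_*)\bigl(P_m(\bI+\bK(x_*))-P_m(\bI)\bigr)\bigr\}=-\tr\varphi\bigl(GP_m(\bI)G^\top\bigr),\qquad\varphi(t)=\frac{t^2}{1+t},
\]
and likewise for $m'$. The matrices $GP_m(\bI)G^\top\le GP_{m'}(\bI)G^\top$ are different by \eqref{C}, and $\varphi$ is strictly increasing on $[0,\infty)$. Comparing ordered eigenvalues, we get
\begin{equation}\label{neg}
\tr\bigl\{\bK(x_*)\bigl(\mathcal D(\bI+\bK(x_*))-\mathcal D(\bI)\bigr)\bigr\}<0 .
\end{equation}
Let $\QQ$ be the law in which every $\lambda_b=1$ and every $F_b$ is uniform on the unit ball. Let $\psi(b,z)$ vanish for $b\ne b_*$, and let $\psi(b_*,z)F_{b_*}(z)$ be the uniform density on a small ball around $z_*$ minus the uniform density on a small ball around $0$. For a function $g$ of a matrix, put
\[
[g]=\int g\bigl(\bI+\bK(b_*,z)\bigr)\psi(b_*,z)F_{b_*}(z)\,dz .
\]
As the radii shrink, $c_\psi=\tr([\mathrm{id}][\mathcal D])$ tends to the left side of \eqref{neg}. We fix the radii so that $c_\psi\ne0$.

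\emph{Step 2: an analytic family.} For $R>2$, let $\phi(t)=\min\{(t-R)^+,1\}$ and $\phi_\pm(y)=\phi(\pm(y^{(1)}-y_0^{(1)}))$. Define
\[
\gamma(y,x)=\lambda+\{\alpha_+\phi_+(y)+\alpha_-\phi_-(y)\}\psi(x),\qquad\Gamma=e^{(1-\lambda)BT}\prod_{k=1}^N\gamma(Y^{\theta_0}_{\tau_k-},x_k).
\]
Suppose that $(\lambda,\alpha_+,\alpha_-)$ is real and $(|\alpha_+|+|\alpha_-|)\sup|\psi|<\lambda$. Then the rates $\lambda_b=\lambda$ and the densities $\gamma(y,b,z)F_b(z)/\lambda$ form a mechanism satisfying {\bf[A2]}, whose law on $\mathcal W$ is $\Gamma\QQ$. For $g\in L^2(\QQ)$, write $\langle g\rangle=\E_\QQ[g\Gamma]$. On bounded subsets of $\mathbb C^3$ we have $|\Gamma|\le C^{N+1}$, which belongs to $L^2(\QQ)$. So $\langle g\rangle$ is an entire function of $(\lambda,\alpha_+,\alpha_-)$, and it may be differentiated under the expectation.

Assume that $\IC_n$ exists. It is eventually bounded in $L^2(\QQ)$, so it has a weak limit point $V$, which does not depend on $R$. Since $\Gamma\in L^2(\QQ)$, unbiasedness gives
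\begin{equation}\label{identity}
\langle V\rangle=\tr\bigl(\langle\bJ\rangle\langle\mathcal D(\bJ)\rangle\bigr)
\end{equation}
on an open subset of $\R^3$. Hence \eqref{identity} holds on all of $\mathbb C^3$.

\emph{Step 3: differentiation at the origin.} Let $\partial_\pm$ denote the derivatives in $\alpha_\pm$ at $(\lambda,\alpha_+,\alpha_-)=(0,0,0)$. Let $Y^c$ be the first coordinate of $S(\theta_0)W^*$. It is a Brownian motion with variance $v>0$ per unit time. Only paths with $N=1$ contribute to $\partial_\pm\Gamma$. By symmetry,
\[
\partial_\pm\langle g(\bJ)\rangle=\kappa_R\,[g],\qquad\kappa_R=\int_0^T\E_\QQ[\phi(Y^c_t)]\,dt\ge\frac T4\,\QQ\bigl(Y^c_{3T/4}\ge R+1\bigr).
\]
Consequently
\begin{equation}\label{kappa}
\liminf_{R\to\infty}R^{-2}\log\kappa_R^2\ge-\frac4{3vT}.
\end{equation}
The variable $\partial_+\partial_-\Gamma$ is bounded uniformly in $R$. Since jumps have size at most one, it vanishes unless $N=2$ and $Y^c$ visits both $R-1$ and $-(R-1)$. By the reflection principle, this event has probability at most
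\[
2\,\QQ\Bigl(\max_{t\le T}Y_t^c\ge3(R-1)\Bigr)\le2\exp\Bigl\{-\frac{9(R-1)^2}{2vT}\Bigr\}.
\]
By the Cauchy--Schwarz inequality, $|\partial_+\partial_-\langle g\rangle|\le C\|g\|_{L^2(\QQ)}\exp\{-9(R-1)^2/(4vT)\}$.

Now apply $\partial_+\partial_-$ to \eqref{identity}. At the origin $\langle\bJ\rangle=\bI$ and $\langle\mathcal D(\bJ)\rangle=\mathcal D(\bI)$. Leibniz's rule therefore gives
\[
2\kappa_R^2|c_\psi|\le C\exp\Bigl\{-\frac{9(R-1)^2}{4vT}\Bigr\},
\]
with $C$ independent of $R$. This contradicts \eqref{kappa}, because $9/4>4/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:select}}]
If $m\notin\fM$, the compact set $\Theta_m$ has positive distance from $\theta_0$. Since $\hat\Omega_m\ge\hat\bI_n$, the first term of \eqref{JAIC} exceeds $cn$ with probability tending to one. The other terms do not involve $\hat\theta_{m,n}$ and are $O_p(1)$, as is $\JAIC_n(M)$. This proves the first claim.

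Now let $q_m=q-1$ and $w=0$, and use the notation of \eqref{Ulimit}. We have $\bJ^{-1}-P=\nu\nu^\top$ with $\nu^\top\bJ\nu=1$. So $(\nu^\top s)^2$ is a $\chi_1^2$ variable independent of $\mu$. Put
\[
g_k=G_k\nu,\qquad t_k=g_k^\top(\Id-L_k)^{-1}g_k,\qquad\varpi=\nu^\top\Omega_m\nu=\nu^\top\bI\nu+\sum_k|(\Id-L_k)^{-1}g_k|^2 .
\]
The leverage of jump $k$ in the full model is $L_k+g_kg_k^\top$. Its eigenvalues are less than one, so $t_k\in[0,1)$. By \eqref{pi} and the Sherman--Morrison formula,
\[
\pi_M-\pi_m=\nu^\top\bI\nu+\sum_k\frac{|(\Id-L_k)^{-1}g_k|^2}{1-t_k}\ge\varpi,
\]
with strict inequality if some $g_k\ne0$. Moreover, $U_m-U_M=\varpi\{(\nu^\top s)^2-1\}-(\pi_M-\pi_m)$. Hence the limiting probability is
\[
\PP\bigl(\chi_1^2>1+(\pi_M-\pi_m)/\varpi\bigr)\le\PP(\chi_1^2>2).
\]
Under \eqref{C}, there is positive probability that $N=1$ and $G_1\bI^{-1}G_1^\top\ne G_1P_m(\bI)G_1^\top$. On this event the two leverages differ by Lemma \ref{lem:delete}, so $g_1\ne0$. The inequality is then strict.
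\end{proof}

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:basic}}
(i) Under $\PP_\theta$, the number $N$ is Poisson. Given $(\tau_k,b_k)_k$, each $z_k$ has a density bounded by $\bar F_{b_k}$. So $Z=O_M(1)$. Gronwall's inequality gives $\sup_t|\tilde a_t^\theta|\le C(Z+\sup_t|W_t|)=O_M(1)$. By {\bf[A2]}, the sum in $\Phi_\theta$ is at most $CZ^2$ in absolute value. The Burkholder--Davis--Gundy inequality then yields $\Phi_\theta=O_M(1)$.

The vectors $\tilde e_i=h^{-1/2}\Delta_i^nW$ are independent, standard normal and independent of $(\tau_k)_k$. So the remaining bounds hold with $\tilde e_i$ in place of $e_i$. They carry over to $e_i$ because $|e_i-\tilde e_i|\le h^{1/2}\sup_t|\tilde a^\theta_t|$. For $\Xi_n$, the change is at most
\[
Cn^{-1}\sum_i|\tilde e_i|\,\sup_t|\tilde a_t^\theta|+Cn^{-1/2}\sup_t|\tilde a_t^\theta|^2=O_M(1).
\]
Under $\QQ$ the same argument applies with $W^*$ in place of $W$.

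(ii) Conditionally on the jumps, $\int_0^T|\tilde a_t^\theta-\tilde a_t^{\theta'}|^2dt$ has $\QQ$-mean at most $CZ^2|\theta-\theta'|^2$. So the two integrals in $\Phi_\theta$ are continuous in probability. The sum is continuous by {\bf[A2]}. Scheff\'e's lemma gives the second claim.

(iii) Condition on the jumps, and let $\E'$ be the conditional expectation under $\QQ$. Let $\mathcal M$ be the stochastic integral in $\Phi_\theta$, and put
\[
\mathcal V=\int_0^T|\tilde a_t^\theta|^2dt\le C\bigl(Z^2+\sup_t|W^*_t|^2\bigr).
\]
By the Cauchy--Schwarz inequality and the supermartingale property of stochastic exponentials, $\E'[e^{\pm2c_0\mathcal M}]\le\E'[e^{8c_0^2\mathcal V}]^{1/2}$. Hence
\[
\E'\bigl[e^{c_0|\mathcal M|+c_0\mathcal V/2}\bigr]\le\bigl(2\,\E'[e^{8c_0^2\mathcal V}]^{1/2}\bigr)^{1/2}\,\E'[e^{c_0\mathcal V}]^{1/2}.
\]
For small $c_0$ this is at most $e^{CZ^2}$, since $\sup_t|W_t^*|^2$ has an exponential moment and $Z\ge1$. The sum in $\Phi_\theta$ contributes another factor $e^{CZ^2}$, which proves the claim.

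(iv) Work under $\QQ$ and condition on the jumps. For large $n$ the indices $i_k$ are distinct. Fix times $t_1,\dots,t_l$, and round them down to the sampling grid. Then delete the summands with indices $i_1,\dots,i_N$ from $\Xi_n$ and from the values of $W^*$ at these times. This changes the variables by $o_p(1)$ and makes them independent of $(e_{i_k})_k$.

The vector $e_i$ and the matrix $e_ie_i^\top-\Id$ are uncorrelated. By the central limit theorem, $\Xi_n$, $(e_{i_k})_k$ and $(W^*_{t_j})_j$ are asymptotically Gaussian and independent. For symmetric $H$, the variance of $\tr(H\Xi_n)$ is $2\tr H^2$. So the limits of $s_n^c$ and $s_n-s_n^c$ are independent and centred, with covariances $\bI$ and $\bJ-\bI$.

Let $g$ be bounded and continuous, and put $\bar g(\mu)=\E[g(s^c,s,\mu)\,|\,\mu]$. We have shown that
\[
\E_\QQ\bigl[V\,g(s_n^c,s_n,\mu)\bigr]\longrightarrow\E_\QQ[V\bar g(\mu)]
\]
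whenever $V$ is a bounded continuous function of the jumps and of finitely many values of $W^*$. By density, this holds for all $V\in L^1(\QQ)$. Take $V=e^{\Phi_{\theta_0}}$, and use (ii) to replace $\PP_{\theta_0}$ by $\PP_{\theta_n}$. \qed

\end{document}
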